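# Multiparametric linear programming: when are the support set invariancy regions convex?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that all cost coefficients, or all right-hand side entries, of a linear program in standard form are parameters. In each case one kind of support set invariancy has critical regions that may be nonconvex. We show that deciding whether one given region is convex is coNP-complete. In contrast, whether all of them are convex can be decided in polynomial time, without assuming boundedness or nondegeneracy. If they are, then the closure of each region is cut out of the set of parameters with a finite optimum by at most $n$ efficiently computable inequalities, where $n$ is the number of variables. As a by-product, zonotopes given by linear inequalities can be recognized in polynomial time.

**Keywords:** *Linear programming, parametric optimization, support set invariancy, normal fan, computational complexity.*

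## 1 Introduction

Parametric analysis asks for the set of data on which some feature of an optimal solution survives. The answer is easiest to use when this set is convex, because a family of perturbations is then safe as soon as its extreme members are.

Consider the pair of linear programs

$$\min\ c^Tx\ \text{ subject to }\ Ax=b,\ x\ge 0, \tag{P}$$

$$\max\ b^Ty\ \text{ subject to }\ A^Ty\le c, \tag{D}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. Their feasible sets are $\mathcal P$ and $\mathcal D$, and $\sigma(x):=\{i\mid x_i>0\}$ is the support set of $x\geq 0$. Statements on complexity refer to rational data.

Support set invariancy was studied for one parameter by Hadigheh and Terlaky [8]. Hladík [10] treated the program (P$_\lambda$), in which $c$ is replaced by a free vector $\lambda$, and the program (P$_\delta$), in which $b$ is replaced by a free vector $\delta$. Let $x^*$ be optimal for some value of the parameter. All of his critical regions are convex, except possibly the following two.

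- **Objective function perturbation:** $\Upsilon_3(x^*)$ is the set of $\lambda$ for which (P$_\lambda$) has an optimal solution $x$ with $\sigma(x)\subseteq\sigma(x^*)$.
- **Right-hand side perturbation:** $\Upsilon_2(x^*)$ is the set of $\delta$ for which (P$_\delta$) has an optimal solution $x$ with $\sigma(x)\supseteq\sigma(x^*)$.

In [10] each of them is written as a union with one member for every vertex of a certain face, so the description may be exponentially long. We ask when these unions are convex and whether this can be recognized from the data.

For one prescribed $x^*$ the question is coNP-complete (Theorems 1 and 5). Our main result is that it becomes polynomially solvable when asked for all $x^*$ at once (Theorems 3–5). The reason is that convex regions constrain each other: the hyperplane along which two of them touch is determined by two variables. This also yields short descriptions of the regions (Theorem 2) and a formula for the optimal solutions of (P$_\delta$) (Theorem 6).

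The closest earlier work comes from outside parametric programming. Leung and Reiner [13] called a complete simplicial fan *locally convex* if the star of every ray is convex, and proved that such a fan is a flag complex. For simple polytopes this is the property studied here, and Theorem 2(b) extends their observation. Park [16] characterizes local convexity of simplicial complexes by a condition at every wall. He, Li, Xu and Zheng [9] give a max–min formula for the nodal functions of a locally convex mesh, with one term per simplex. Convexity of a union of explicitly listed polyhedra is treated in [2]. All of these work with the individual cells or walls, which may be exponentially numerous in our setting. We know of no earlier test that is polynomial in the size of the linear program.

**Notation**

| | |
|---|---|
| $A_{\bullet j}$ | column $j$ of $A$ |
| $e_j$ | unit vector number $j$ |
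| $conv\,\mathcal M$, $cone\,\mathcal M$ | convex and conic hull of $\mathcal M$ |
| $int\,\mathcal M$, $cl\,\mathcal M$ | interior and closure of $\mathcal M$ |

## 2 Objective function perturbation

Let $\mathcal P\neq\emptyset$. Every feasible $x^*$ is optimal for $\lambda=0$, so every feasible point defines a region $\Upsilon_3(x^*)$.

### 2.1 Critical regions and normal cones

Parametrize the affine hull of $\mathcal P$ as $x=x^0+Wz$, with $W$ of full column rank $d$, and delete redundant inequalities. This takes polynomial time [18]. We may assume $d\ge1$. Then $\mathcal P$ becomes a pointed full-dimensional polyhedron

$$Q=\{z\in\mathbb R^d\mid s_i(z):=\beta_i-a_i^Tz\ge0,\ i=1,\dots,f\}$$

with facets $F_1,\dots,F_f$, where $f\le n$. The program (P$_\lambda$) maximizes $u^Tz$ over $Q$ for $u=-W^T\lambda$. Denote the optimal set by $opt(u)$. For a nonempty face $F$ put

$$I(F):=\{i\mid F\subseteq F_i\},\qquad R(F):=\{u\mid opt(u)\cap F\ne\emptyset\}.$$

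If $F$ is the smallest face containing $x^*$, then $\Upsilon_3(x^*)$ is the preimage of $R(F)$ under the surjection $\lambda\mapsto-W^T\lambda$. So one of these sets is convex if and only if the other is.

We use the following standard facts. The normal cones $N(v):=cone\{a_i\mid i\in I(v)\}$ of the vertices have dimension $d$, and their union is

$$S:=cone\{a_1,\dots,a_f\}=\{u\mid opt(u)\ne\emptyset\}.$$

If $u\in int\,N(v)$, then $opt(u)=\{v\}$, and we call $u$ *generic*. The intersection of several cones $N(v)$ has dimension $d-\dim G$, where $G$ is the smallest face containing their vertices. Finally, $opt(a_i)=F_i$, and $R(F)$ is the union of the cones $N(v)$ over the vertices $v$ of $F$.

**Lemma 1.** *Let $F$ be a nonempty face of $Q$.*

*(a) If $X\subseteq S$ is convex of dimension $d$ and its generic points lie in $R(F)$, then $X\subseteq R(F)$.*

*(b) $conv\,R(F)=cone\{a_j\mid F_j\cap F\ne\emptyset\}$.*

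*(c) Let $g^Tu\le0$ on $R(F)$, and let $g^Tu'>0$ for some $u'\in S$. If $opt(u^0)=F$, then $g^Tu^0<0$.*

*Proof.* (a) The nongeneric points of $S$ lie in finitely many hyperplanes, and $R(F)$ is closed.

(b) A facet meets $F$ exactly when it contains a vertex of $F$.

(c) For small $\varepsilon>0$, the point $u^0+\varepsilon u'\in S$ belongs only to cones $N(v)$ that contain $u^0$. Hence it lies in $R(F)$, and $g^Tu^0\le-\varepsilon g^Tu'<0$. $\square$

### 2.2 Convexity of one region

**Lemma 2.** *Take any system of inequalities describing $Q$, and let $Q_F$ be defined by those that are tight at some point of $F$. Then $R(F)$ is convex if and only if all vertices of $Q_F$ lie in $F$.*

*Proof.* Each vertex of $F$ is a vertex of $Q_F$ with the same normal cone as in $Q$. The normal cones of all vertices of $Q_F$ have disjoint interiors. Their union is the cone generated by the retained normals, which is $conv\,R(F)$ as in Lemma 1(b). So $R(F)$ fills its convex hull exactly when $Q_F$ has no further vertex. $\square$

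**Theorem 1.** *Deciding whether $\Upsilon_3(x^*)$ is convex is coNP-complete. It remains so if $x^*$ has exactly one zero component and either*

*(a) $\mathcal P$ is the set of unit flows between two nodes of an uncapacitated digraph, or*

*(b) $\mathcal P$ is bounded and nondegenerate.*

*Proof.* The system for $Q_F$ is computable by linear programming, and a vertex of $Q_F$ outside $F$ certifies nonconvexity. So the problem is in coNP.

(a) Given a digraph with distinct nodes $v_1,\dots,v_4$, it is NP-complete to decide whether there are node-disjoint paths from $v_1$ to $v_2$ and from $v_3$ to $v_4$ [6]. Add a new arc $\gamma=(v_2,v_3)$ and two parallel arcs from $v_1$ to $v_4$. Add also arcs from all other nodes to $v_1$, and from $v_4$ to all other nodes. The disjoint paths exist if and only if some simple path from $v_1$ to $v_4$ uses $\gamma$.

Let $\mathcal P$ consist of the unit flows from $v_1$ to $v_4$. Its vertices are the simple paths. The digraph is strongly connected without $\gamma$, so some $x^*\in\mathcal P$ vanishes on $\gamma$ only. The face $F=\{x\in\mathcal P\mid x_\gamma=0\}$ contains two different one-arc paths, so every variable vanishes somewhere on $F$. Hence $Q_F=Q$. By Lemma 2, the region is convex if and only if no simple path uses $\gamma$.

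(b) Let $w_1,\dots,w_q,\kappa$ be positive integers with $w_i\le\kappa<\sum_l w_l$ for all $i$. It is NP-complete to decide whether some subset of the $w_i$ sums to $\kappa$ [7]. Let $Q$ be the polytope of pairs $(\xi,t)\in\mathbb R^{q+1}$ with $1\le t\le\frac32$ and

$$0\le\xi_i\le t\ \ \forall i,\qquad w^T\xi\le(\kappa-\tfrac12)t+1, \tag{1}$$

and let $\mathcal P$ be the set of its slack vectors.

Suppose that $t\ge1$ and that $q+1$ of the inequalities (1) are tight. Then $\xi=t\sum_{i\in T}e_i$ for some set $T$, and $(\sum_{i\in T}w_i-\kappa+\frac12)t=1$. This forces $\sum_{i\in T}w_i=\kappa$ and $t=2$. In particular, at most $q+1$ inequalities are tight at any point of $Q$, so $\mathcal P$ is nondegenerate.

Let $F$ be the facet $t=1$, and let $x^*$ correspond to a relative interior point of $F$. Every inequality in (1) is tight somewhere on $F$, so $Q_F$ lacks only the constraint $t\le\frac32$. By the previous paragraph, a vertex of $Q_F$ with $t>1$ yields a subset of sum $\kappa$. Conversely, such a subset $T$ yields the vertex $(2\sum_{i\in T}e_i,\,2)$. Lemma 2 completes the proof. $\square$

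Cutting a cube by a knapsack inequality, as in (b), is a familiar device in hardness proofs for polyhedra; cf. [5].

### 2.3 Convexity of all regions

Write $i\sim j$ if $F_i\cap F_j\ne\emptyset$. In particular, $i\sim i$. Put

$$R_i:=R(F_i),\qquad K_i:=conv\,R_i=cone\{a_j\mid j\sim i\}.$$

Suppose that $i\not\sim j$ and $\dim(K_i\cap K_j)<d$. Then a hyperplane through the origin separates the two cones. By Lemma 1(c), it contains neither $a_i$ nor $a_j$. So there is a vector $g_{ij}$ with

$$g_{ij}^Ta_l\le0\ \ \forall l\sim i,\qquad g_{ij}^Ta_l\ge0\ \ \forall l\sim j,\qquad g_{ij}^Ta_j=1, \tag{2}$$

and every such vector satisfies $g_{ij}^Ta_i<0$. Conversely, solvability of (2) implies $\dim(K_i\cap K_j)<d$.

If $i\not\sim j$ and $\dim(K_i\cap K_j)=d-1$, we call $(i,j)$ an *exchange pair*. Then $g_{ij}$ is unique, and we put

$$\alpha_{ij}:=-1/(g_{ij}^Ta_i)>0,\qquad p_{ij}:=a_j+\alpha_{ij}a_i .$$

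Up to a positive factor, $p_{ij}$ is the point where the segment $[a_i,a_j]$ crosses the separating hyperplane.

**Theorem 2.** *Suppose that $R_1,\dots,R_f$ are convex. Then (2) is solvable whenever $i\not\sim j$, and every nonempty face $F$ has the following properties.*

*(a) $R(F)=S\cap\bigcap_{i\in I(F)}R_i$. In particular, $R(F)$ is convex.*

*(b) If $k\sim i$ for all $i\in I(F)$, then $F_k$ meets $F$.*

*(c) Let $J:=\{j\mid F_j\cap F=\emptyset\}$, and for $j\in J$ choose $i(j)\in I(F)$ with $i(j)\not\sim j$. Then*

$$R(F)=\{u\in S\mid g_{i(j)j}^Tu\le0\ \ \forall j\in J\}. \tag{3}$$

*Proof.* If $i\not\sim j$, then $K_i\cap K_j=R_i\cap R_j$ contains no generic point, so its dimension is less than $d$.

(a) The right-hand side is convex and contains $R(F)$. If it contains a point of $int\,N(v)$, then $v\in F_i$ for all $i\in I(F)$, so $v\in F$. Apply Lemma 1(a).

(b) We have $a_k\in K_i=R_i$ for all $i\in I(F)$. By (a), $a_k\in R(F)$, so $opt(a_k)=F_k$ meets $F$.

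(c) The indices $i(j)$ exist by (b), and the inclusion "$\subseteq$" follows from (a). Let $u\in int\,N(v)$ belong to the right-hand side. If some $j\in I(v)$ were in $J$, then $u\in int\,R_j$, which gives $g_{i(j)j}^Tu>0$. So every facet through $v$ meets $F$, and hence meets every $F_i$ with $i\in I(F)$. By (b) applied to the face $\{v\}$, all these $F_i$ contain $v$. Thus $v\in F$, and Lemma 1(a) applies. $\square$

Consequently, all regions $\Upsilon_3(x^*)$ are convex if and only if $R_1,\dots,R_f$ are. By Theorem 1 we cannot expect to test the sets $R_i$ efficiently one at a time. The next theorem tests them together.

**Theorem 3.** *Let $v^0$ be any vertex of $Q$. The sets $R_1,\dots,R_f$ are all convex if and only if the following conditions hold.*

*(T1) If $i\not\sim j$, then $\dim(K_i\cap K_j)<d$.*

*(T2) For every $k\notin I(v^0)$ there is $i\in I(v^0)$ with $i\not\sim k$.*

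*(T3) If $(i,j)$ is an exchange pair and $\dim(K_i\cap K_j\cap K_k)=d-1$, then $p_{ij}\in R_k$. Here $k$ may equal $i$ or $j$.*

*Proof. Necessity.* Conditions (T1) and (T2) follow from Theorem 2. In (T3), the set $R_i\cap R_j\cap R_k$ is a finite union of cones $N(v)\cap N(w)\cap N(z)$ with vertices $v\in F_i$, $w\in F_j$, $z\in F_k$. One of these cones has dimension $d-1$. Since $v\ne w$, the segment $[v,w]$ is an edge, $z\in\{v,w\}$, and $g_{ij}$ is parallel to $w-v$.

The set $R([v,w])=N(v)\cup N(w)$ is convex by Theorem 2(a). It contains $a_i$ and $a_j$, so it contains $p_{ij}$. As $p_{ij}$ is orthogonal to $w-v$, we obtain

$$p_{ij}\in N(v)\cap N(w)\subseteq R_k. \tag{4}$$

*Sufficiency.* For a vertex $v$ put

$$L(v):=\{k\mid k\sim i\ \ \forall i\in I(v)\}\supseteq I(v),$$

and call $v$ *saturated* if $L(v)=I(v)$. If $k\in L(v)$, then $N(v)\subseteq K_k$. Conversely, if $K_k$ meets $int\,N(v)$, then $K_k\cap K_i$ has dimension $d$ for every $i\in I(v)$. So (T1) gives

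$$K_k\cap int\,N(v)\ne\emptyset\ \Longrightarrow\ k\in L(v). \tag{5}$$

If all vertices are saturated, then (5) shows that the generic points of $K_k$ lie in $R_k$, and $K_k=R_k$ by Lemma 1(a). The vertex $v^0$ is saturated by (T2), and the graph of $Q$ is connected. It therefore suffices to prove that a neighbor $w$ of a saturated vertex $v$ is saturated.

First we show that

$$\bigcap_{l\in I(v)}K_l=N(v). \tag{6}$$

The left-hand side is convex and contains $N(v)$. If it meets $int\,N(z)$ for a vertex $z$, then $I(v)\subseteq L(z)$ by (5). Equivalently, $I(z)\subseteq L(v)=I(v)$, so $z=v$. Lemma 1(a) gives (6).

Put $h:=w-v$ and $\tau:=N(v)\cap N(w)$. The cone $\tau$ spans the hyperplane orthogonal to $h$, and $h^Tu\ge0$ on $N(w)$. Let $l\in L(w)\setminus I(v)$. Since $v$ is saturated, there is $i\in I(v)$ with $i\not\sim l$. We have $N(v)\subseteq K_i$ and $N(w)\subseteq K_l$. By (T1), $(i,l)$ is an exchange pair and $g_{il}$ is a positive multiple of $h$. Hence

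$$h^Tu\ge0\ \ \forall u\in K_l,\qquad h^Ta_l>0,\qquad h^Ta_i<0. \tag{7}$$

Choose $j\in I(w)\setminus I(v)$, and from now on let $i$ be the index obtained for $l=j$.

Assume that there is $k\in L(w)\setminus I(w)$. Since $k\sim j$, we have $a_k\in K_j$, and so $h^Ta_k\ge0$. Therefore $s_k(v)\ge s_k(w)>0$, that is, $k\notin I(v)$. So the first two relations in (7) hold for $l=k$ as well. As $h^Ta_i<0$, we get $a_i\notin K_k$, and hence $i\not\sim k$. Thus both $(i,j)$ and $(i,k)$ are exchange pairs, with the same separating hyperplane.

Rescale the three constraints so that $h^Ta_i=-1$ and $h^Ta_j=h^Ta_k=1$. This changes $p_{ij}$ and $p_{ik}$ only by positive factors. Now

$$p_{ij}=a_i+a_j,\qquad p_{ik}=a_i+a_k,\qquad s_i(v)=0,\qquad s_j(v)=1.$$

We use (T3) twice.

- For every $l\in I(v)$ we have $\tau\subseteq K_i\cap K_k\cap K_l$, so $p_{ik}\in R_l\subseteq K_l$. By (6), $p_{ik}\in N(v)$. In other words, $v$ minimizes $s_i+s_k$ on $Q$.
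- We also have $\tau\subseteq K_i\cap K_j\cap K_k$, so $p_{ij}\in R_k$. In other words, some minimizer $z$ of $s_i+s_j$ on $Q$ satisfies $s_k(z)=0$.

Together these give

$$s_k(v)\le s_i(z)+s_k(z)\le s_i(z)+s_j(z)\le s_i(v)+s_j(v)=1.$$

Hence $s_k(w)=s_k(v)-1\le0$, which contradicts $k\notin I(w)$. $\square$

**Algorithm 1.** (Testing convexity of all regions)

1. Compute the irredundant description of $Q$, one vertex $v^0$, and the relation $\sim$.
2. If (T2) fails, answer *no*.
3. Solve (2) for every pair $i\not\sim j$. If one of the systems is infeasible, answer *no*.
4. For every exchange pair $(i,j)$ and every $k$ with $\dim(K_i\cap K_j\cap K_k)=d-1$, maximize $p_{ij}^Tz$ over $Q$ and over $F_k$. If the two values ever differ, answer *no*. Otherwise answer *yes*.

An *edge vector* of $Q$ is the difference of two adjacent vertices.

**Theorem 4.** *Algorithm 1 decides in polynomial time whether $\Upsilon_3(x^*)$ is convex for all $x^*\in\mathcal P$. If so, the edge vectors of $Q$ are exactly the vectors*

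$$\Big(\min_{z\in Q}\big(s_j(z)+\alpha_{ij}s_i(z)\big)\Big)\,g_{ij}, \tag{8}$$

*where $(i,j)$ ranges over the exchange pairs. Up to sign there are at most $\binom f2$ of them.*

*Proof.* Correctness follows from Theorems 2 and 3. An intersection of at most three cones $K_i$ is a linear image of a polyhedron with a description of polynomial size. Its dimension is obtained from the affine hull of that polyhedron, which is computable in polynomial time [18]. There are $O(f^3)$ such computations and $O(f^3)$ further linear programs.

Let all regions be convex, and let $[v,w]$ be an edge. Choose $j\in I(w)\setminus I(v)$. By Theorem 2(b) there is $i\in I(v)$ with $i\not\sim j$, and $(i,j)$ is an exchange pair. Conversely, the necessity part of the previous proof, with $k=i$, shows that every exchange pair comes from an edge with $v\in F_i$ and $w\in F_j$.

For such an edge, $w-v$ is parallel to $g_{ij}$ and $a_j^T(w-v)=s_j(v)$. Hence $w-v=s_j(v)g_{ij}$. The argument for (4) shows that $v$ minimizes $s_j+\alpha_{ij}s_i$. Since $s_i(v)=0$, the minimum is $s_j(v)$. The pair $(j,i)$ gives the opposite vector. $\square$

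In particular, the linear relation attached to a wall depends only on the two exchanged facets. A property of this type is used for cluster fans in [15].

**Corollary 1.** *Suppose that all regions $\Upsilon_3(x^*)$ are convex. Let $\Lambda$ be the set of $\lambda$ for which (P$_\lambda$) has an optimal solution.*

*(a) For each $x^*\in\mathcal P$ one can compute in polynomial time at most $|\sigma(x^*)|$ vectors $g_j$ such that*

$$\Upsilon_3(x^*)=\{\lambda\in\Lambda\mid g_j^T\lambda\ge0\ \ \forall j\}.$$

*(b) On every segment in $\Lambda$, the optimal value function has at most $m$ breakpoints.*

*Proof.* (a) Use (3) with $g_j:=Wg_{i(j)j}$. Every facet not containing $x^*$ is defined by a variable from $\sigma(x^*)$.

(b) First take a segment in $S$ whose endpoints avoid all hyperplanes spanned by facets of the cones $N(v)$. It passes successively through the interiors of cones $N(v_0),\dots,N(v_r)$. Each $v_t$ with $t\ge1$ lies on a facet $F_i$ that misses $v_{t-1}$. Since $R_i$ is convex, $F_i$ misses all earlier vertices too. So these $r$ facets are distinct and miss $v_0$. A vertex has at most $m$ positive variables, so $r\le m$. Every segment in $S$ is a limit of such segments. The bound passes to the limit because the optimal value is continuous on $S$. $\square$

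The argument in (b) is the one by which Adiprasito and Benedetti [1] pass from convex stars to nonrevisiting paths. For general linear programs the number of breakpoints can be exponential [14]. If $\mathcal P$ is bounded, then $\Lambda=\mathbb R^n$, and (a) is an explicit system of the kind needed for tolerance analysis [11].

Deza and Pournin [4] recognize zonotopes in polynomial time from their vertices. Theorem 4 does the same from inequalities, although the number of vertices may be exponential in the number of facets.

**Corollary 2.** *Given a polytope $Q$ by rational inequalities, one can decide in polynomial time whether it is a zonotope and, if so, find its generators.*

*Proof.* A face $F$ of a zonotope $\sum_t[0,h_t]$ is a sum of faces of the segments, and $opt(u)$ meets $F$ exactly when this is so in each summand. Thus $R(F)$ is defined by sign conditions on some of the numbers $h_t^Tu$, and it is convex. We therefore reject $Q$ if Algorithm 1 answers *no*.

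Otherwise, list the edge vectors up to sign as $h_1,\dots,h_r$. Accept if and only if no two of them are parallel and

$$(h_t^Ta_i)(h_t^Ta_j)\ge0\qquad\forall t,\ \ \forall i\sim j.$$

A zonotope passes this test, because its cones $N(v)$ are the chambers of the arrangement of the hyperplanes $h_t^Tu=0$.

Conversely, if $Q$ passes, then none of these hyperplanes cuts a cone $N(v)$, while they contain all facets of these cones. So the cones are the chambers. When $u$ crosses a wall into $h_t^Tu>0$, the optimal vertex changes by $h_t$, both for $Q$ and for $\sum_t[0,h_t]$. Hence the two polytopes are translates of each other. $\square$

### 2.4 Illustrative examples

**Example 1.** Let $\mathcal P$ be given by

$$x_1+x_3=2,\qquad x_2+x_4=\beta,\qquad x_1+x_2+x_5=3,\qquad x\ge0.$$

Take $z=(x_1,x_2)$ and $u=(\lambda_3+\lambda_5-\lambda_1,\ \lambda_4+\lambda_5-\lambda_2)$, and index the facets by the variables.

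For $\beta=2$ we get a pentagon, and all regions are convex:

$$R_1=\{u_1\le0\},\qquad R_2=\{u_2\le0\},\qquad R_5=\{u\ge0\},$$
$$R_3=\{u_1\ge0,\ u_1\ge u_2\},\qquad R_4=\{u_2\ge0,\ u_2\ge u_1\}.$$

For $\beta=4$ we get a trapezoid, and $R_1=\{u_1\le0\}\cup\{u_1\le u_2\}$ is not convex. Here $K_1=\mathbb R^2$ although $1\not\sim3$, so (T1) fails. For the triangle in [10, Example 1], conditions (T1) and (T3) are vacuous and (T2) fails.

**Example 2.** The quadratic bound in Theorem 4 has the right order. Consider the associahedron [17]

$$Q=\sum_{1\le k\le l\le q}\omega_{kl}\,conv\{e_k,\dots,e_l\},$$

where the $\omega_{kl}$ are distinct powers of two. Its $f=\binom{q+1}2-1$ facets correspond to the proper subintervals $[k,l]$ of $[1,q]$. With $u_0=u_{q+1}=\infty$, the region of such a facet is given by $u_{k-1},u_{l+1}\ge u_i$ for all $i\in[k,l]$. It is convex.

Each quadruple $k\le i<j\le l$ gives the edge vector

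$$(e_j-e_i)\sum_{k\le k'\le i,\ j\le l'\le l}\omega_{k'l'}.$$

These $\binom{q+2}4$ vectors are distinct up to sign, and their number is asymptotic to $f^2/6$.

## 3 Right-hand side perturbation

Let $\mathcal D\ne\emptyset$. This polyhedron is pointed because $A$ has rank $m$, so Sections 2.1–2.3 apply to it with the objective $\delta^Ty$. We write the sets $R(F)$ and $S$ directly in the space of $\delta$. Thus $S=\{Ax\mid x\ge0\}$.

### 3.1 Support set invariancy

For an index set $P$ put $\mathcal F_P:=\{y\in\mathcal D\mid A_{\bullet j}^Ty=c_j\ \forall j\in P\}$. A vector $x^*\ge0$ with support $P$ is optimal for $\delta^0:=Ax^*$ exactly when $\mathcal F_P\ne\emptyset$. In that case $\mathcal F_P$ is the dual optimal set. Every nonempty face of $\mathcal D$ arises in this way.

**Lemma 3.** *Let $x^*\ge0$ have support $P$ with $\mathcal F_P\ne\emptyset$. Then (P$_\delta$) has an optimal solution $x\ge x^*$ if and only if $\delta-Ax^*\in R(\mathcal F_P)$. In that case also $\delta\in R(\mathcal F_P)$.*

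*Proof.* Let $x\ge x^*$ be optimal and let $y$ be dual optimal. Then $y\in\mathcal F_P$, and $x-x^*$ is complementary to $y$. So $y$ is optimal for both $\delta$ and $\delta-Ax^*$. Conversely, let $x'$ and $y\in\mathcal F_P$ be an optimal pair for $\delta-Ax^*$. Then $x'+x^*$ is feasible for $\delta$ and complementary to $y$. $\square$

**Theorem 5.** *(a) Deciding whether $\Upsilon_2(x^*)$ is convex is coNP-complete, even if $|\sigma(x^*)|=1$.*

*(b) Whether all regions $\Upsilon_2(x^*)$ are convex can be decided in polynomial time.*

*(c) If they are, then for $P=\sigma(x^*)$ one can compute in polynomial time at most $n-|P|$ vectors $g_k$ such that*

$$cl\,\Upsilon_2(x^*)=\{\delta\in S\mid g_k^T\delta\le0\ \ \forall k\},$$
$$\Upsilon_2(x^*)=\{Ax\mid x\ge0,\ x_P>0\}\cap\{\delta\mid g_k^T\delta<0\ \ \forall k\}.$$

*Proof.* Lemma 3, applied to the vectors $\varepsilon x^*$, gives

$$\Upsilon_2(x^*)=R(\mathcal F_P)+\{\varepsilon\delta^0\mid\varepsilon>0\}\subseteq R(\mathcal F_P). \tag{9}$$

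Hence $cl\,\Upsilon_2(x^*)=R(\mathcal F_P)$, and $\Upsilon_2(x^*)$ is convex if and only if $R(\mathcal F_P)$ is.

Membership in coNP now follows from Lemma 2. For hardness, take the polytope from the proof of Theorem 1(b) as $\mathcal D$, and let $x^*$ be the unit vector of the constraint $t\ge1$. For (b), run Algorithm 1 on $\mathcal D$.

The first formula in (c) is (3). Lemma 1(c) gives $g_k^T\delta^0<0$, so (9) implies the inclusion "$\subseteq$" in the second formula. Conversely, let $\delta$ belong to its right-hand side. For small $\varepsilon>0$, the vector $\delta-\varepsilon\delta^0$ lies in $S$ and satisfies all the inequalities. So it lies in $R(\mathcal F_P)$, and (9) applies. $\square$

### 3.2 Optimal solutions and optimal partition

For $\delta\in S$, let $\bar x_j(\delta)$ and $\hat x_j(\delta)$ be the suprema of $x_j$ over the optimal set and over the feasible set of (P$_\delta$), respectively. The value $+\infty$ is allowed. The functions $\bar x_j$ determine the optimal partition, since its primal part is $\{j\mid\bar x_j(\delta)>0\}$. If $\mathcal F_{\{j\}}=\emptyset$, then $\bar x_j=0$.

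**Theorem 6.** *All regions $\Upsilon_2(x^*)$ are convex if and only if every $\bar x_j$ is the positive part of a concave function on $S$. In that case, for every $j$ with $\mathcal F_{\{j\}}\neq\emptyset$,*

$$\bar x_j(\delta)=\max\Big\{0,\ \min\Big\{\hat x_j(\delta),\ \min_k\frac{g_k^T\delta}{g_k^TA_{\bullet j}}\Big\}\Big\}, \tag{10}$$

*where $g_k$ are the at most $n-1$ vectors of Theorem 5(c) for $x^*=e_j$.*

*Proof.* Let all regions be convex, and let $t>0$. By Lemma 3 and Theorem 5(c), an optimal solution with $x_j\ge t$ exists if and only if

$$\delta-tA_{\bullet j}\in S\qquad\text{and}\qquad g_k^T\delta\le t\,g_k^TA_{\bullet j}\ \ \forall k.$$

The first condition means $t\le\hat x_j(\delta)$. Since $g_k^TA_{\bullet j}<0$, the others mean $t\le g_k^T\delta/g_k^TA_{\bullet j}$. This proves (10). The minimum in (10) is concave because $\hat x_j$ is.

Conversely, if $\bar x_j$ is the positive part of a concave function, then $\Upsilon_2(e_j)=\{\delta\in S\mid\bar x_j(\delta)>0\}$ is convex. Every facet of $\mathcal D$ has the form $\mathcal F_{\{j\}}$. So (9) and Theorem 2(a) show that all regions are convex. $\square$

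If $\mathcal D$ is bounded, then $\hat x_j=+\infty$, and (10) involves linear functions only. If, moreover, the optimal solution is unique for every $\delta$, then (10) solves the whole multiparametric program with fewer than $n^2$ linear functions. The formula has the shape of [9, Lemma 3.1], but it needs at most one term per variable instead of one per simplex.

### 3.3 Remark and examples

**Remark 1.** The polynomial test depends on the parameters being free. If they are restricted to an affine image of a box, as allowed in [10, Remark 1], then deciding whether all regions are convex is coNP-hard for both perturbations.

Indeed, let $D$ be an oriented incidence matrix of a graph $(V,E)$, and let $\kappa$ be a positive integer. Consider the pyramid

$$Q=\{(\xi,t)\mid -t\le\xi_v\le t\ \ \forall v\in V,\ t\le1\}$$

with the objectives $u(\nu)=(D\nu,\,1-2\kappa)$ for $\nu\in[-1,1]^E$. It can serve as $\mathcal P$, through its slack vectors, or as $\mathcal D$. The best value at height $t$ is $t(\|D\nu\|_1+1-2\kappa)$, and $\max_\nu\|D\nu\|_1$ is twice the size of a maximum cut.

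If every cut has fewer than $\kappa$ edges, then the apex is always the only optimum, so every region is empty or the whole box. Otherwise, the region of the base contains some $\nu$ and $-\nu$, but not $0$. The claim follows from the NP-hardness of the maximum cut problem [7].

**Example 3.** Consider the balanced $p\times q$ transportation problem with costs $(i-j)^2$ and with supplies and demands as parameters. Its unique optimal solution is given by the north-west corner rule [12]. If $U_i$ and $V_j$ are the partial sums of the supplies and demands, then

$$x_{ij}=\max\big\{0,\ \min\{U_i,V_j\}-\max\{U_{i-1},V_{j-1}\}\big\}.$$

By Theorem 6, all regions $\Upsilon_2(x^*)$ are convex. The program has $\binom{p+q-2}{p-1}$ full-dimensional optimal partition regions.

**Example 4.** Condition (T3) cannot be omitted. Let

$$A=\begin{pmatrix}1&1&1&1&1\\0&-1&1&0&0\\2&0&0&1&-1\end{pmatrix},\qquad c=(0,0,0,-1,2)^T.$$

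The vertices of $\mathcal D$ have the tight sets $\{1,2,4\}$, $\{1,3,4\}$, $\{2,3,4\}$ and $\{2,3,5\}$. The only disjoint pairs of facets are $\{1,5\}$ and $\{4,5\}$. The plane $\delta_3=0$ separates $K_1=K_4$ from $K_5$, so (T1) holds. Condition (T2) holds at the last vertex.

However, $p_{51}$ is a positive multiple of $(1,0,0)^T$. Its optimal face is the edge with the tight set $\{2,3\}$, which misses $F_1$. So (T3) fails, and $\Upsilon_2(e_1)$ is not convex.

## 4 Concluding remarks

For both perturbations, convexity of a single support set invariancy region is coNP-complete, whereas convexity of all of them reduces to one test at a vertex and to tests on pairs and triples of facets. When these tests succeed, the unions over vertices in [10] can be replaced by at most one inequality per variable, in addition to the solvability conditions.

The property is restrictive, as the triangle and the trapezoid show. It nevertheless holds for zonotopes, for the associahedra of Example 2 and for the transportation problems of Example 3. We leave open whether, for a fixed $k\ge2$, one can decide in polynomial time that every $R_i$ is a union of at most $k$ convex sets.
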